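\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\bK}{\bar{K}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}

\title{Sparsest Feedback Selection for Numerically Specified Cyclic
Systems with Dedicated Actuators and Sensors: The Product Bound Is Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear systems in which every state has a dedicated actuator
and sensor and every feedback link is available. Suppose $m$ is the least
number of these actuators that gives controllability, and $p$ is the least
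number of these sensors that gives observability. For almost every
realization of a structurally cyclic system, $\max\{m,p\}$ links are known
to remove all fixed modes. For an arbitrary state matrix, $mp$ links
suffice. We prove that the product bound cannot be improved by even one
link. For all $m$ and $p$ there is a positive matrix with distinct
eigenvalues, of dimension polynomial in $m$ and $p$, for which any fewer
than $mp$ links leave an unstable fixed mode. We also prove that
$m+p+50\sqrt{n}$ links suffice for every $n\times n$ matrix whose
eigenspaces are one-dimensional. The exponent $1/2$ in this bound cannot
be lowered below $1/3$, even if $m+p$ is multiplied by an arbitrary
constant.
\end{abstract}

\begin{IEEEkeywords}
Fixed modes, Dedicated actuators and sensors, Linear output feedback,
Sparsest feedback selection.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

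The control architecture of a large network consists of actuators, sensors
and the feedback links between them. An eigenvalue that no gains on the
chosen links can move is called a \emph{fixed mode}. Dynamic compensators
on these links can stabilize the system exactly when all fixed modes are
stable \cite{WanDav:73}. It is therefore natural to ask how many links are
needed to remove the fixed modes, and how this number compares with the
numbers of actuators and sensors that are needed.

Moothedath, Chaporkar and Belur \cite{MooChaBel:17} answer the structural
version of this question for structurally cyclic systems with a dedicated
actuator and sensor at every state. They reduce it to strong connectivity
augmentation. By the formula of Eswaran and Tarjan \cite{EswTar:76}, the
optimum is $\max\{m,p\}$, where $m$ and $p$ are the least numbers of
dedicated actuators and sensors for structural controllability and
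observability. No design can use fewer links. This conclusion holds for
almost every realization of the sparsity pattern. Our aim is to find how
much of it holds for \emph{every} realization.

Other extensions of the problem stay within the structural model. The
joint choice of actuators, sensors and links is studied in
\cite{PeqKarAgu:16}. Hardness is proved for non-dedicated inputs and
outputs in \cite{MooChaBel:17b}, and for dedicated ones with link costs in
\cite{JosMooCha:17}; see \cite{RamAguPeq:20} for a survey. For numerically
specified systems, fixed modes are characterized by a rank test
\cite{AndCle:81}, and methods for removing them with little communication
are proposed in \cite{WanDav:78,StuEicSmi:17}. Olshevsky \cite{Ols:14}
shows that the numerical values of $m$ and $p$ are NP-hard to compute. For
the number of links in terms of these values, we know of no general bounds
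other than the elementary ones: at least $\max\{m,p\}$ and at most $mp$.

One might expect the upper bound to be wasteful. Since every state is
accessible, we can feed the $p$ sensors to one state and feed that state to
the $m$ actuators. If this fails, we can try another state, or a network
of several relaying states. We prove the following two results.

\begin{itemize}
\item For all $m\le p$ there is a positive matrix with distinct
eigenvalues and dimension $O(m^4p^3\log^2(2p))$ that needs exactly $m$
actuators, $p$ sensors and $mp$ links (Theorem~\ref{th:lower}). The case
$m>p$ follows by transposition.
\item If an $n\times n$ matrix is cyclic, i.e., its eigenspaces are
one-dimensional, then $m+p+50\sqrt n$ links suffice
(Theorem~\ref{th:upper}).
\end{itemize}

The first result gives the exact worst case in terms of $m$ and $p$. The
second shows that a cyclic example with $m,p\ge3$ must have dimension
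$\Omega(m^2p^2)$. The dependence on the dimension is not determined
exactly: the best exponent in the additive term lies between $1/3$ and
$1/2$.

Section~\ref{sec:prob} states the problem and the known results that we
use. Section~\ref{sec:lower} constructs the systems that need $mp$ links.
Section~\ref{sec:upper} proves the additive bound, and
Section~\ref{sec:conclu} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:prob}

\subsection{Problem Formulation}

Let $\dot x=Ax+Bu$, $y=Cx$, where $A\in\R^{n\times n}$ is given and
$B=C=\Id_n$. Denote the set of states by $V$, the unit vector of a state
$z$ by $e_z$, and the $z$-th entry of a vector $x$ by $x(z)$. From now on
the letters $u$ and $y$ denote actuated and sensed states.

A \emph{link} is a pair $(a,b)\in V\times V$. It feeds the measurement of
its \emph{tail} $a$ to the actuator of its \emph{head} $b$, and $a=b$ is
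allowed. A \emph{feedback pattern} $\bK$ is a set of links. We write
$[\bK]$ for the set of real matrices $K$ with $K_{ba}=0$ whenever
$(a,b)\notin\bK$.

\begin{defn}
A number $\lambda\in\mathbb{C}$ is a fixed mode of $\bK$ if it is an
eigenvalue of $A+K$ for every $K\in[\bK]$.
\end{defn}

\begin{prob}\label{prob:one}
Given $A$, find a feedback pattern of least cardinality that has no fixed
modes.
\end{prob}

Let $\kappa(A)$ be the optimal value of Problem~\ref{prob:one}. Call
$U\subseteq V$ an \emph{actuator set} if no left eigenvector of $A$
vanishes on all of $U$. Call $Y\subseteq V$ a \emph{sensor set} if no right
eigenvector vanishes on all of $Y$. By the Popov--Belevitch--Hautus (PBH)
test, these conditions mean controllability by dedicated actuators on $U$
and observability by dedicated sensors on $Y$. Let $\alpha(A)$ and
$\beta(A)$ be the least sizes of an actuator set and of a sensor set.

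\begin{defn}
The matrix $A$ is cyclic if $\rank(\lambda\Id_n-A)=n-1$ for every
eigenvalue $\lambda$.
\end{defn}

In particular, a matrix with distinct eigenvalues is cyclic.

\subsection{Preliminaries}

For $I\subseteq V$, let $\Id_I$ be the matrix with columns $e_b$, $b\in I$.
For possibly empty sets $I,J\subseteq V$, define
\[
R_\lambda(I,J)=
\begin{bmatrix}\lambda\Id_n-A&\Id_I\\ \Id_J^T&0\end{bmatrix}.
\]
The following is the rank test of Anderson and Clements, with each link
regarded as a separate control station.

\begin{prop}[\cite{AndCle:81}]\label{prop:AC}
The number $\lambda$ is a fixed mode of $\bK$ if and only if there are
$I,J\subseteq V$ such that $\rank R_\lambda(I,J)<n$ and every link
$(a,b)\in\bK$ has $a\in J$ or $b\in I$.
\end{prop}

We call such a pair $(I,J)$ a \emph{cover} for $\lambda$. The next bounds
are standard.

\begin{prop}\label{prop:basic}
If $U$ is an actuator set and $Y$ is a sensor set, then $Y\times U$ has no
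fixed modes. Moreover,
\begin{equation}\label{eq:basic}
\max\{\alpha(A),\beta(A)\}\le\kappa(A)\le\alpha(A)\beta(A).
\end{equation}
\end{prop}

\begin{proof}
A cover for the pattern $Y\times U$ would have $J\supseteq Y$ or
$I\supseteq U$, and either inclusion gives $\rank R_\lambda(I,J)\ge n$.
This proves the first claim and the upper bound. A left eigenvector that
vanishes on all heads of $\bK$ is a left eigenvector of every $A+K$,
$K\in[\bK]$. So the heads of a pattern without fixed modes form an actuator
set. Similarly, its tails form a sensor set.
\end{proof}

A sparsity pattern is \emph{structurally cyclic} if its digraph is spanned
by disjoint cycles. For almost every realization of such a pattern,
$\alpha$ and $\beta$ are the numbers of source and sink strongly connected
components. Thus the result of \cite{MooChaBel:17} says that the
\emph{lower} bound in \eqref{eq:basic} is attained for almost every
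realization.

\section{Systems That Attain the Product Bound}\label{sec:lower}

In this section we construct matrices that attain the \emph{upper} bound
in \eqref{eq:basic}. The integers $1,\ldots,N$ will be eigenvalues, each
associated with one sensor-actuator pair. At the eigenvalue $\ell$, most of
the states split into cells that do not interact. An input at a typical
state affects the other states of its cell, but does not affect the state
itself. Thus a signal is relayed only if the pattern measures another state
of the same cell. The cells are different for each $\ell$, and a small
pattern cannot suit all of them. Our use of random cells is related to the
familiar hashing argument that the identity matrix has low probabilistic
rank; see \cite{AlmWil:17}.

\subsection{The States and the Cells}

Fix integers $1\le m\le p$, and put
\begin{gather*}
k=mp,\quad L=\lceil\log_2(2k)\rceil,\quad r=128L,\quad N=rk,\\
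q=6mk,\quad D=N(q+1),\quad E=D+m+p.
\end{gather*}
Let $U$ and $Y$ be disjoint sets of sizes $m$ and $p$. We call the integers
$\ell\in\{1,\ldots,N\}$ \emph{labels}. Assign to each label a pair
$(y_\ell,u_\ell)\in Y\times U$, so that every pair is assigned to exactly
$r$ labels.

The state matrix will be a diagonal matrix plus $D+E$ terms of rank one.
We call the indices of these terms \emph{channels}. The label $\ell$
\emph{owns} the channels $(\ell,h)$, $0\le h\le q$. The remaining $E$
channels are \emph{free}. Let $\cC_\ell$ be the set of all channels not
owned by $\ell$. Introduce one state $z(\ell,c)$ for each label $\ell$ and
each $c\in\cC_\ell$, and set
\[
W_\ell=\{z(\ell,c):c\in\cC_\ell\},\qquad
V=U\cup Y\cup\bigcup_\ell W_\ell .
\]
Then $|W_\ell|=D+E-q-1<2E$. Since $q\ge3(m+p)$, the number of states
satisfies
\begin{equation}\label{eq:size}
2k\le n\le 2ND\le14r^2mk^3 .
\end{equation}

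For each label we define a map
$h_\ell:V\setminus W_\ell\to\{0,\ldots,q\}$. We prescribe the values
\begin{equation}\label{eq:prescribed}
\begin{aligned}
&h_\ell(u_\ell)=h_\ell(y_\ell)=0,\\
&h_\ell\bigl(z(\ell',(\ell,h))\bigr)=h
\quad(\ell'\ne\ell,\ 0\le h\le q).
\end{aligned}
\end{equation}
All other values will lie in $\{1,\ldots,q\}$. The \emph{cell} of the
channel $(\ell,h)$ is $P_{(\ell,h)}=h_\ell^{-1}(h)$. Every cell has at least
$N-1$ states, and $|P_{(\ell,0)}|=N+1$.

Let $Z_\ell$ consist of $W_\ell$ and all the states $z(\ell',(\ell,h))$ in
\eqref{eq:prescribed}. Every state lies in at most two of the sets
$Z_\ell$, and the states of $U\cup Y$ lie in none.

\begin{defn}\label{def:miss}
A pattern $\bK$ misses the label $\ell$ if the following hold:

\noindent i)~$(y_\ell,u_\ell)\notin\bK$;

\noindent ii)~no link of $\bK$ has its head or its tail in $Z_\ell$;

\noindent iii)~if $(y_\ell,b)\in\bK$ with $b\ne y_\ell$, and $a\ne b$ is the
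tail of a link of $\bK$, then $h_\ell(a)\ne h_\ell(b)$.
\end{defn}

\begin{lem}\label{lem:cells}
The maps $h_\ell$ can be chosen so that every pattern $\bK\ne Y\times U$
with $|\bK|\le k$ misses some label.
\end{lem}

\begin{proof}
Choose all unprescribed values independently and uniformly from
$\{1,\ldots,q\}$. Fix such a pattern $\bK$, and let $d$ be the number of
pairs of $Y\times U$ absent from it. Then $d\ge1$, and $\bK$ has at most
$d$ links outside $Y\times U$. Call these links \emph{extra}.

At most $d/(2m)$ states of $Y$ are tails of more than $2m$ extra links.
These states occur in at most $d/2$ pairs of $Y\times U$. Hence, for at
least $d/2$ absent pairs $(y,u)$, the state $y$ is the tail of at most $3m$
links. These pairs account for at least $rd/2$ labels, all satisfying~i).
The extra links have at most $2d$ ends, so ii) fails for at most $4d$
labels. At least $(r/2-4)d$ labels remain.

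Consider a remaining label $\ell$. Condition~iii) concerns at most $3mk$
pairs $(b,a)$. In each of them $b\notin Z_\ell\cup\{u_\ell,y_\ell\}$, so
$h_\ell(b)$ is uniform and independent of $h_\ell(a)$. Therefore iii) fails
with probability at most $3mk/q=1/2$. The maps $h_\ell$ are independent, so
$\bK$ misses no label with probability at most
\[
2^{-(r/2-4)d}\le2^{-60Ld}.
\]

The number of patterns with a given $d$ is at most
$k^d(n^2+1)^d\le n^{3d}$. By \eqref{eq:size} and $m\le k$,
\[
\log_2n\le4+2\log_2(128L)+4\log_2k\le12+6L\le18L .
\]
Thus the probability that some pattern misses no label is at most
$\sum_{d\ge1}2^{-6Ld}<1$.
\end{proof}

From now on the maps $h_\ell$ are fixed as in Lemma~\ref{lem:cells}.

\subsection{The State Matrix}

Let $\mu(z)=0$ for $z\in U\cup Y$ and $\mu(z)=\ell$ for $z\in W_\ell$. Take
a nonzero parameter $t_{\ell,z}$ for each label $\ell$ and each
$z\notin W_\ell$. For an owned channel $c=(\ell,h)$, put
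\[
\gamma_c=
\begin{cases}1/(|P_c|-1),&h\ge1,\\ 1/(|P_c|-2),&h=0,\end{cases}
\]
and define $\xi_c,\eta_c\in\R^n$ by
\begin{align*}
\xi_c(z)&=\gamma_c\,(\ell-\mu(z))/t_{\ell,z}
&&\text{for }z\in P_c\setminus\{u_\ell\},\\
\eta_c(z)&=t_{\ell,z}
&&\text{for }z\in P_c\setminus\{y_\ell\},
\end{align*}
with all other entries zero. For a free channel $c$, all entries of $\xi_c$
and $\eta_c$ are parameters. Collect these $\xi_c$ as the columns of an
$n\times E$ matrix $\Phi$, and these $\eta_c^T$ as the rows of an
$E\times n$ matrix $\Psi$. Define
\begin{equation}\label{eq:A}
A=\diag(\mu)+\sum_c\xi_c\eta_c^T=A_0+\Phi\Psi ,
\end{equation}
where $A_0$ consists of $\diag(\mu)$ and the terms of the owned channels.

For each label consider the square matrices
\[
\Xi_\ell=[\xi_c(z)],\qquad H_\ell=[\eta_c(z)]
\qquad(c\in\cC_\ell,\ z\in W_\ell),
\]
with rows indexed by $c$. In each of them, every nonzero entry is a
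constant multiple of a parameter or of its reciprocal, and different
entries involve different parameters. The entries in the positions
$(c,z(\ell,c))$ are nonzero: for owned $c$ this follows from
\eqref{eq:prescribed}, and for free $c$ they are parameters. Their product
cannot cancel in the determinant. Hence we can fix nonzero rational values
of the $t_{\ell,z}$ so that all the determinants $\det\Xi_\ell$ and
$\det H_\ell$ are nonzero polynomials in $(\Phi,\Psi)$. This fixes $A_0$.

The next lemma shows that, at the eigenvalue $\ell$, the states of $W_\ell$
cancel the effect of every channel that $\ell$ does not own.

\begin{lem}\label{lem:local}
Suppose $\Xi_\ell$ and $H_\ell$ are invertible, and let $M=\ell\Id_n-A$.
Then the following hold:

\noindent a)~$\rank M=n-1$, and the right and left null vectors $v$ and $w$
of $M$ satisfy
\[
y_\ell\in\supp v\subseteq\{y_\ell\}\cup Z_\ell,\qquad w(u_\ell)\ne0;
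\]
b)~$Mx=e_{y_\ell}$ has a solution supported in $\{y_\ell\}\cup W_\ell$;

\noindent c)~if $b\in P_{(\ell,h)}$ and $h\ge1$, then $Mx=e_b$ has a
solution supported in $(P_{(\ell,h)}\setminus\{b\})\cup W_\ell$.
\end{lem}

\begin{proof}
Write $M=M'-\sum_{c\in\cC_\ell}\xi_c\eta_c^T$, where
\[
M'=\ell\Id_n-\diag(\mu)-\sum_{h=0}^q\xi_{(\ell,h)}\eta_{(\ell,h)}^T .
\]
The rows and columns of $M'$ indexed by $W_\ell$ are zero. Let $M''$ be the
principal submatrix of $M'$ on $V\setminus W_\ell$.

As $H_\ell$ is invertible, every vector on $V\setminus W_\ell$ has a unique
extension $x$ to $V$ such that
\begin{equation}\label{eq:ext}
\eta_c^Tx=0\quad\text{for all }c\in\cC_\ell .
\end{equation}
This extension satisfies $Mx=M'x$. Conversely, if $Mx=0$, then the rows
indexed by $W_\ell$ and the invertibility of $\Xi_\ell$ give
\eqref{eq:ext}. So the null vectors of $M$ are exactly the extensions of
the null vectors of $M''$. The same holds for left null vectors, with
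$\xi_c$ in place of $\eta_c$ in \eqref{eq:ext}. It thus suffices to study
$M''$.

The matrix $M''$ is block diagonal, with one block for each cell $P_c$,
$c=(\ell,h)$. This block is
\[
\Delta T^{-1}\bigl(\Id-\gamma_cfg^T\bigr)T .
\]
Here $\Delta=\diag(\ell-\mu(z))$ and $T=\diag(t_{\ell,z})$, with
$z\in P_c$, are invertible. The vectors $f$ and $g$ are the indicator
vectors of $P_c\setminus\{u_\ell\}$ and $P_c\setminus\{y_\ell\}$.

If $h\ge1$, then $f=g=\mathbf 1$, and multiplication verifies that
\[
\Bigl(\Id-\frac{\mathbf 1\mathbf 1^T}{|P_c|-1}\Bigr)^{-1}
=\Id-\mathbf 1\mathbf 1^T .
\]
So the block is invertible and its inverse has zero diagonal. This
proves~c).

If $h=0$, then $\gamma_cg^Tf=1$. The block has nullity one, with right null
vector $T^{-1}f$ and left null vector $\Delta^{-1}Tg$. Since
$P_{(\ell,0)}\subseteq\{u_\ell,y_\ell\}\cup Z_\ell$, this proves~a).
Finally $g(y_\ell)=0$, so the block maps $e_{y_\ell}$ to a nonzero multiple
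of itself. This proves~b).
\end{proof}

\begin{cor}\label{cor:fixed}
Suppose $\Xi_\ell$ and $H_\ell$ are invertible. If $\bK$ misses $\ell$,
then $\ell$ is a fixed mode of $\bK$.
\end{cor}

\begin{proof}
Let $I=\{b:(y_\ell,b)\in\bK\}$. By i) and ii) of
Definition~\ref{def:miss}, each $b\in I$ either equals $y_\ell$ or lies in a
cell $P_{(\ell,h)}$ with $h\ge1$. Let $x_b$ be the solution of $Mx=e_b$
given by Lemma~\ref{lem:local}. The span $X$ of $v$ and the vectors $x_b$
has dimension $|I|+1$.

By ii), iii) and the supports in Lemma~\ref{lem:local}, every vector of $X$
vanishes at all tails of $\bK$ other than $y_\ell$. So for $K\in[\bK]$ and
$x\in X$, both $Kx$ and $Mx$ are supported in $I$. Thus $M-K$ maps $X$ into
a space of dimension $|I|$, and is singular.
\end{proof}

It remains to control the eigenvalues that are not labels. The free
channels serve this purpose.

\begin{lem}\label{lem:generic}
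There are rational $\Phi$ and $\Psi$ such that all $\Xi_\ell$ and $H_\ell$
are invertible, $A$ has positive entries and distinct eigenvalues, $U$ is
an actuator set, and $Y$ is a sensor set.
\end{lem}

\begin{proof}
Call a property \emph{generic} if it holds for all
$(\Phi,\Psi)\in\mathbb{C}^{2nE}$ outside the zero set of a nonzero
polynomial. Invertibility of all $\Xi_\ell$ and $H_\ell$ is generic. We
establish three more generic properties.

\emph{Every label is a simple eigenvalue.} By Lemma~\ref{lem:local}, it
suffices to show that $w^Tv\ne0$. Normalize $v$ and $w$ as in the proof of
that lemma. Outside $W_\ell$ they are constant. On $W_\ell$, the vector $v$
is a rational function of $\Psi$ alone, and $w$ is a rational function of
$\Phi$ alone.

Start from a point where $\Xi_\ell$ and $H_\ell$ are invertible, and vary
the column $y_\ell$ of $\Psi$. This does not change $H_\ell$. Since
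$v(y_\ell)\ne0$, equation \eqref{eq:ext} shows that the restriction of $v$
to $W_\ell$ ranges over an affine space of dimension $E$. Varying the row
$u_\ell$ of $\Phi$ does the same for $w$, independently. If $w^Tv$ were
identically zero, then the direction spaces of these two affine spaces
would be orthogonal. This is impossible because $2E>|W_\ell|$.

\emph{$U$ is an actuator set and $Y$ is a sensor set.}
Lemma~\ref{lem:local} gives the required condition at the labels. Let
$\tau\in\mathbb{C}$ not be a label. Then $\tau\Id_n-\diag(\mu)$ has nullity
at most $m+p$, and $A_0-\diag(\mu)$ has rank at most $D$. So
$\tau\Id_n-A_0$ has nullity at most $E$. As $A_0$ has finitely many
eigenvalues, generically the map $w\mapsto w^T\Phi$ is injective on each of
these left null spaces. A left eigenvector of $A$ with $w^T\Phi=0$ is a
left eigenvector of $A_0$ for the same eigenvalue. Hence, generically,
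\begin{equation}\label{eq:star}
w\ne0,\ \ w^TA=\tau w^T,\ \ \tau\text{ not a label}
\ \Longrightarrow\ w^T\Phi\ne0 .
\end{equation}

Fix $u\in U$. Consider the tuples $(\tau,[w],\Phi,\Psi)$, where
$\tau\in\mathbb{C}$ and $[w]$ is a point of complex projective space, such
that
\[
w(u)=0,\quad w^T\Phi\ne0,\quad(w^T\Phi)\Psi=w^T(\tau\Id_n-A_0).
\]
For fixed $(\tau,[w],\Phi)$, the last equation imposes $n$ independent
linear conditions on $\Psi$. So these tuples form a constructible set of
dimension at most
\[
1+(n-2)+nE+(nE-n)=2nE-1 .
\]
Its projection to $(\Phi,\Psi)$ lies in a proper algebraic subset of
$\mathbb{C}^{2nE}$. With \eqref{eq:star}, this shows that generically
$w(u)\ne0$ for every left eigenvector whose eigenvalue is not a label. Thus
$U$ is an actuator set. The transposed argument applies to $Y$.

\emph{The eigenvalues are distinct.} Take a real $(\Phi,\Psi)$ with all the
properties above. By \eqref{eq:star} and the PBH test, the uncontrollable
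eigenvalues of the pair $(A,\Phi)$ are labels, so they are simple. Pole
placement on the controllable part gives a $\Psi'$ for which
$A_0+\Phi(\Psi+\Psi')$ has distinct eigenvalues. Hence the discriminant of
the characteristic polynomial of \eqref{eq:A} is a nonzero polynomial in
$(\Phi,\Psi)$.

Finally, the real pairs $(\Phi,\Psi)$ for which $A_0+\Phi\Psi$ has positive
entries form a nonempty open set. This set contains a rational point at
which all the generic properties hold.
\end{proof}

\begin{theorem}\label{th:lower}
For all integers $1\le m\le p$ there is a matrix $A$ of dimension
$O(m^4p^3\log^2(2p))$, with positive rational entries and distinct
eigenvalues, such that
\[
\alpha(A)=m,\qquad\beta(A)=p,\qquad\kappa(A)=mp .
\]
Problem~\ref{prob:one} has a unique solution for this $A$, which joins each
of $p$ sensors to each of $m$ actuators. Every other pattern with at most
$mp$ links has a positive integer as a fixed mode.
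\end{theorem}

\begin{proof}
Take $A$ from Lemma~\ref{lem:generic}. Its dimension is bounded in
\eqref{eq:size}. By Proposition~\ref{prop:basic}, the pattern $Y\times U$
has no fixed modes. By Lemma~\ref{lem:cells} and
Corollary~\ref{cor:fixed}, every other pattern with at most $mp$ links has
a label as a fixed mode. So $\kappa(A)=mp$. We have $\alpha(A)\le m$ and
$\beta(A)\le p$, while \eqref{eq:basic} gives $\alpha(A)\beta(A)\ge mp$.
Hence $\alpha(A)=m$ and $\beta(A)=p$.
\end{proof}

A positive matrix has a self-loop at every state, so these examples are
realizations of systems in the class of \cite{MooChaBel:17}. They can also
be turned into consensus systems. Let $\rho$ be the Perron eigenvalue of
$A$, and let $\Pi$ be the diagonal matrix of its right Perron vector. Then
$\Pi^{-1}A\Pi-\rho\Id_n$ is the negative Laplacian of a complete digraph
with positive weights, and it has the same $\alpha$, $\beta$ and $\kappa$
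as $A$.

For $m\ge2$ the examples are necessarily non-generic, by
\cite{MooChaBel:17}. For bounded static gains, however, the obstruction
persists under perturbation. Fix $G>0$. The matrices $K$ with $\|K\|\le G$
and fewer than $mp$ nonzero entries form a compact set, and for each of
them $A+K$ has a real eigenvalue that is at least $1$. By continuity, no
such $K$ stabilizes any matrix sufficiently close to $A$.

\section{An Additive Upper Bound for Cyclic Systems}\label{sec:upper}

In this section we show that relaying can be prevented only if the
dimension is large. We place a sparse random network on about $5\sqrt n$
states, in the spirit of random constructions of concentrators
\cite{Pin:73}. A count of eigenvalues shows that it leaves few fixed
modes, and these are removed one at a time.

Let $A$ be cyclic, and let $S\subseteq V$ have $s$ elements. For an
eigenvalue $\lambda$ of $A$, let $\nu_\lambda$ be the nullity of the
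principal submatrix of $\lambda\Id_n-A$ on $V\setminus S$. The nonzero
$\nu_\lambda$ are geometric multiplicities of distinct eigenvalues of one
matrix of dimension $n-s$. Therefore
\begin{equation}\label{eq:budget}
\sum_\lambda\nu_\lambda\le n .
\end{equation}
We say that the state $b$ \emph{drives} the state $a$ at $\lambda$ if
$\rank R_\lambda(\{b\},\{a\})\ge n$. If $(I,J)$ is a cover for $\lambda$,
then no state of $I$ drives a state of $J$.

\begin{lem}\label{lem:expand}
Let $A$ be cyclic, let $\lambda$ be an eigenvalue, and let $Q\subsetneq S$.
At most $|Q|+\nu_\lambda$ states of $S$ drive no state of $S\setminus Q$.
Likewise, at most $|Q|+\nu_\lambda$ states of $S$ are driven by no state of
$S\setminus Q$.
\end{lem}

\begin{proof}
Put $M=\lambda\Id_n-A$, so that $\rank M=n-1$. Let $I,J\subseteq S$ be
nonempty, and suppose no state of $I$ drives a state of $J$. For $b\in I$,
the matrix $[M\ \ e_b]$ has rank $n-1$, and its row space contains
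$[e_a^T\ \ 0]$ for every $a\in J$. Thus $\rank R_\lambda(\{b\},J)=n-1$. The
first $n$ columns of this matrix already have rank $n-1$, so they span its
last column. As this holds for every $b\in I$, we get
$\rank R_\lambda(I,J)=n-1$.

On the other hand, elimination with the two identity blocks gives
\[
\rank R_\lambda(S,S)=2s+(n-s-\nu_\lambda).
\]
We obtain $R_\lambda(I,J)$ from this matrix by deleting $2s-|I|-|J|$ rows
and columns in total. Hence $n-1\ge n-s-\nu_\lambda+|I|+|J|$, which gives
$|I|+|J|<s+\nu_\lambda$. The two claims follow on taking $J=S\setminus Q$
and $I=S\setminus Q$, respectively.
\end{proof}

Let $U$ be an actuator set and $Y$ a sensor set. For each eigenvalue
$\lambda$, choose $y_\lambda\in Y$ at which the right eigenvector is
nonzero, and $u_\lambda\in U$ at which the left eigenvector is nonzero.
Appending the row $e_{y_\lambda}^T$ or the column $e_{u_\lambda}$ to
$\lambda\Id_n-A$ raises its rank to $n$. So every cover $(I,J)$ for
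$\lambda$ satisfies
\begin{equation}\label{eq:ends}
y_\lambda\notin J,\qquad u_\lambda\notin I .
\end{equation}
We now build a pattern. All random choices are uniform and independent.

\noindent Step~1: Choose $b_0,a_0\in S$. Add the links $(y,b_0)$ for
$y\in Y$ and $(a_0,u)$ for $u\in U$.

\noindent Step~2: For each $z\in S$ choose
$b_1(z),b_2(z),a_1(z),a_2(z)\in S$. Add the links $(z,b_i(z))$ and
$(a_i(z),z)$ for $i=1,2$.

\noindent Step~3: Choose $s$ links from $S\times S$ and add them.

\noindent Step~4: For each $\lambda$ that is still a fixed mode, add the
link $(y_\lambda,u_\lambda)$.

\begin{theorem}\label{th:upper}
Every cyclic matrix $A\in\R^{n\times n}$ satisfies
\[
\kappa(A)\le\alpha(A)+\beta(A)+50\sqrt n .
\]
\end{theorem}

\begin{proof}
Take $U$ and $Y$ of least size. Adding links creates no fixed modes. So by
Proposition~\ref{prop:AC} and \eqref{eq:ends}, none remains after Step~4.
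If $n<25$, then Step~4 alone uses at most $n\le50\sqrt n$ links. Assume
$n\ge25$, and take any set $S$ of size $s=\lceil5\sqrt n\,\rceil\le n$.

Fix an eigenvalue $\lambda$ and write $\nu=\nu_\lambda$. We claim that
\begin{equation}\label{eq:prob}
\Pr[\lambda\text{ is a fixed mode after Step 3}]\le\frac{16\nu+99}{s}.
\end{equation}
This is trivial if $\nu>s/16$, so assume $\nu\le s/16$.

We grow a set $Q\subseteq S$ by a forward search. Initially $Q$ is empty,
and a queue holds the random variable $b_0$. In each round, remove a
variable from the queue and reveal its value $b$. If $b$ drives a state of
$S\setminus Q$, add the first such state $a$ to $Q$, and put the unrevealed
variables $b_1(a)$ and $b_2(a)$ in the queue. Otherwise the round is
\emph{idle}. The search succeeds as soon as $|Q|\ge s/16$, and fails if the
queue becomes empty before that.

If it fails with $|Q|=j<s/16$, then it has run for $2j+1$ rounds, of which
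$j+1$ were idle. By Lemma~\ref{lem:expand}, as long as $|Q|\le j$, a round
is idle with conditional probability at most $(j+\nu)/s\le1/8$. Since
$\binom{2j+1}{j}\le4^j$, the search fails with probability at most
\begin{align*}
\sum_{0\le j<s/16}\binom{2j+1}{j}\Bigl(\frac{j+\nu}{s}\Bigr)^{j+1}
&\le\sum_{j\ge0}2^{-j}\,\frac{j+\nu}{s}\\
&=\frac{2\nu+2}{s}.
\end{align*}

Let $(I,J)$ be any cover for $\lambda$ after Step~3. Since
$y_\lambda\notin J$, we have $b_0\in I$. If $b\in I$ drives $a\in S$, then
$a\notin J$, and hence $b_1(a),b_2(a)\in I$. By induction,
$Q\cap J=\emptyset$.

We grow a second set $Q'\subseteq S$ by a backward search that starts from
$a_0$. When the revealed state is driven by a state $b\in S\setminus Q'$,
we add the first such $b$ to $Q'$ and put $a_1(b)$ and $a_2(b)$ in the
queue. By the second claim of Lemma~\ref{lem:expand}, this search also
reaches $|Q'|\ge s/16$ except with probability at most $(2\nu+2)/s$.
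Starting from $u_\lambda\notin I$, the same induction gives
$Q'\cap I=\emptyset$ for every cover.

Consequently no cover exists if the pattern has a link in $Q\times Q'$.
Step~3 is independent of the two searches. If both succeed, then it chooses
no such link with probability at most
\[
(1-1/256)^s\le e^{-s/256}\le\frac{256}{es}<\frac{95}{s}.
\]
Adding the three failure probabilities proves \eqref{eq:prob}.

By \eqref{eq:budget} and \eqref{eq:prob}, the expected number of links
added in Step~4 is at most $115n/s\le23\sqrt n$. Steps 1 to 3 add at most
$|U|+|Y|+5s$ links, and $5s\le25\sqrt n+5\le26\sqrt n$. So some outcome
satisfies the stated bound.
\end{proof}

The two theorems together bound the failure of the structural formula in
terms of the dimension.

\begin{cor}\label{cor:dim}
Let the maxima below be taken over real cyclic matrices of dimension at
most $n$, and let $n\to\infty$.

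\noindent a)~The maximum of $\kappa/\max\{\alpha,\beta\}$ is
$\Omega\bigl((n/\log^2n)^{1/7}\bigr)$ and $O(n^{1/4})$.

\noindent b)~For every fixed $\theta\ge1$, the maximum of
$\kappa-\theta(\alpha+\beta)$ is $\Omega\bigl((n/\log^2n)^{1/3}\bigr)$ and
at most $50\sqrt n$.

\noindent Both lower bounds hold for positive matrices with distinct
eigenvalues.
\end{cor}

\begin{proof}
For a), Theorem~\ref{th:lower} with $m=p$ gives the ratio $p$ in dimension
$O(p^7\log^2p)$. Put $x=\max\{\alpha,\beta\}$. By \eqref{eq:basic} and
Theorem~\ref{th:upper}, the ratio is at most
$\min\{x,\,2+50\sqrt n/x\}\le2+8n^{1/4}$.

For b), take $m=\lceil2\theta\rceil+1$ and $p\ge m$ in
Theorem~\ref{th:lower}. Then $mp-\theta(m+p)\ge p$, and the dimension is
$O(p^3\log^2p)$ with a constant depending on $\theta$. The upper bound is
Theorem~\ref{th:upper}.
\end{proof}

The exponents in Corollary~\ref{cor:dim} do not match, and we do not know
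their true values. The proof of Theorem~\ref{th:upper} uses that $A$ is
cyclic, and we make no such claim for other matrices.

\section{Conclusion}\label{sec:conclu}

We studied sparsest feedback selection for a given state matrix when every
state has a dedicated actuator and sensor. If $m$ actuators and $p$ sensors
are needed, then the structural solution of \cite{MooChaBel:17} uses
$\max\{m,p\}$ links. We showed that over all numerical realizations the
worst case is exactly $mp$, even for positive or consensus systems with
distinct eigenvalues and polynomial dimension. For cyclic matrices the
structural count survives in a weaker form, since $m+p+50\sqrt n$ links
always suffice. Finding the best exponent in the additive term, which lies
in $[1/3,1/2]$, remains open.

\end{document}
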